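# Necessary and Sufficient Conditions for an Implicit Iterative Method for Mixed Equilibrium Problems, Systems of Quasivariational Inclusions, and Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit viscosity scheme of Sunthrayuth and Kumam for finitely many mixed equilibrium problems, a system of quasivariational inclusions, and a one-parameter nonexpansive semigroup in a Hilbert space, assuming that a common solution exists. The Cesàro means in the scheme are replaced by arbitrary probability measures $m_n$. For three classes of data we determine exactly which parameters give strong convergence for all data in the class. For a semigroup alone, $|1-\widehat m_n(\xi)|$ must dominate the viscosity parameter at each frequency $\xi\ne0$. For the full scheme with an averaged inclusion step, the relevant quantity is $1-\operatorname{Re}\widehat m_n(\xi)$. For a merely nonexpansive inclusion step it is $1-|\widehat m_n(\xi)|$, together with the mass of $m_n$ near zero. The last two criteria also contain a sharp condition on the resolvent parameters. As an application, we show that the theorem of Sunthrayuth and Kumam can fail when both step sizes are maximal, and we find the exact additional condition that it needs.

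## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T$ is written $F(T)$. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *mixed equilibrium problem* asks for a point of
$$\mathrm{MEP}(\Theta,\varphi)=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.\tag{1.1}$$

A bounded self-adjoint operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ for all $x$. A mapping is *nonexpansive* if it is $1$-Lipschitzian. It is *averaged* if it equals $(1-\theta)I+\theta S$ with $S$ nonexpansive and $0<\theta<1$. A mapping $f:H\to H$ is *$\phi$-strongly pseudocontractive* if
$$\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|,\quad\forall x,y\in H,\tag{1.2}$$
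where $\phi$ is continuous and strictly increasing with $\phi(0)=0$. It is *pseudocontractive* if (1.2) holds with $\phi=0$.

*Definition 1.1.* A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is continuous. We put $F(\mathcal S)=\bigcap_{t\ge0}F(T(t))$.

*Definition 1.2.* Let $\nu,c,d>0$. A mapping $B:H\to H$ is

(i) *$\nu$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for all $x,y$;

(ii) *relaxed $(c,d)$-cocoercive* if $\langle Bx-By,x-y\rangle\ge-c\|Bx-By\|^2+d\|x-y\|^2$ for all $x,y$.

Let $M_1,M_2$ be maximal monotone operators, let $B_1,B_2:H\to H$, and let $\rho_1,\rho_2>0$. The associated *system of quasivariational inclusions* is
$$0\in x^*-y^*+\rho_1(B_1y^*+M_1x^*),\qquad 0\in y^*-x^*+\rho_2(B_2x^*+M_2y^*).\tag{1.3}$$
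Write $J_{(M,\rho)}=(I+\rho M)^{-1}$ and
$$Q=J_{(M_1,\rho_1)}(I-\rho_1B_1)J_{(M_2,\rho_2)}(I-\rho_2B_2).\tag{1.4}$$
Then (1.3) says precisely that $x^*\in F(Q)$ and $y^*=J_{(M_2,\rho_2)}(x^*-\rho_2B_2x^*)$.

Viscosity methods select a point from the set $\Omega$ of common solutions of such problems. When $\gamma f$ has a potential $\Psi$, the selected point solves
$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-\Psi(x).\tag{1.5}$$

The simplest implicit method for a semigroup is the Browder-type iteration
$$x_n=\epsilon_nu+(1-\epsilon_n)\int T(s)x_n\,dm_n(s),\tag{1.6}$$
where $m_n$ is a probability measure on $[0,\infty)$. Shioji and Takahashi [1] proved convergence for asymptotically invariant means, such as the uniform distributions on $[0,t_n]$ with $t_n\to\infty$. Suzuki treated the uniform distribution on a fixed interval [2] and point masses $m_n=\delta_{t_n}$ [3, 4], the latter also in certain Banach spaces. Akiyama and Suzuki [5] found the necessary and sufficient condition for point masses. López Acedo and Suzuki [6] gave such a condition for uniformly asymptotically regular semigroups. Viscosity versions were studied in [7, 8].

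Sunthrayuth and Kumam [9, Theorem 3.2] combined Cesàro means with $Q$, with equilibrium resolvents, and with a $\phi$-strongly pseudocontractive mapping. Their scheme is (3.14) below with $m_n$ uniform on $[0,t_n]$, and they assume
$$\alpha_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\liminf r_{k,n}>0,\qquad t_n\to\infty.\tag{1.7}$$
Recently, for an explicit viscosity method without a semigroup, Sulaver [10] showed that the resolvent parameter may vanish and that $\alpha_n=o(r_n^2)$ is the sharp scale.

In this paper, motivated by [5, 9, 10], we replace (1.7) by necessary and sufficient conditions that apply to arbitrary measures. Put $\epsilon_n=\alpha_n/(1-\beta_n)$ and $\widehat m(\xi)=\int e^{is\xi}\,dm(s)$. The conditions are:

- (C1) $|1-\widehat m_n(\xi)|/\epsilon_n\to\infty$ for every real $\xi\ne0$;
- (C2) $(1-\operatorname{Re}\widehat m_n(\xi))/\epsilon_n\to\infty$ for every real $\xi\ne0$;
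- (C3) $(1-|\widehat m_n(\xi)|)/\epsilon_n\to\infty$ for every real $\xi\ne0$;
- (C4) $m_n([0,h])/\epsilon_n\to\infty$ for every $h>0$;
- (C5) $r_{k,n}^2/\epsilon_n\to\infty$ for every $k$.

No uniformity in $\xi$ is required. Under the assumptions (D1)–(D4) of Section 3, which include $\Omega\neq\emptyset$, Theorem 3.7 and Corollary 3.9 give the following.

| Class of data | Convergence for all data in the class is equivalent to | Condition on $t_n$ for Cesàro means |
|---|---|---|
| semigroup alone | (C1) | $\epsilon_n=o(\min\{1,t_n\})$ |
| $Q$ averaged | (C2), (C5) | $\epsilon_n=o(\min\{1,t_n^2\})$ |
| $Q$ nonexpansive | (C3), (C4), (C5) | $\epsilon_n=o(\min\{t_n^{-1},t_n^2\})$ |

In Hilbert spaces, the first criterion extends the characterization of [5] from point masses to all probability measures. The second contains the theorem of [9] whenever at least one of its two step sizes is below the maximal permitted value. When both are maximal, that theorem can fail, and the exact missing condition is $\alpha_nt_n\to0$ (Corollary 3.10). The quadratic scale in (C5), and the planar example behind it, are those of [10].

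The main difficulty is the sufficiency of the Fourier conditions. The semigroup is nonlinear, so it has no spectral theorem, and $\widehat m_n$ may tend to $1$, so the size of the residual matters. We handle this by estimating the displacement of a point after a random walk of about $1/\epsilon_n$ steps.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence. All measures are Borel measures. The point mass at $t$ is $\delta_t$, and $\ell_t$ is the uniform probability measure on $[0,t]$.

Bifunctions $\Theta:C\times C\to\mathbb R$ will satisfy the usual conditions, for all $x,y,z\in C$:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

If $\varphi$ is convex and lower semicontinuous, then $\Theta(x,y)+\varphi(y)-\varphi(x)$ also satisfies them. Thus the standard result on equilibrium resolvents takes the following form.

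**Proposition 2.1** (see [11, 12]). *Let $\Theta$ satisfy (H1)–(H4), and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. For $r>0$ and $x\in H$, there is exactly one $y=V_r^{(\Theta,\varphi)}x\in C$ such that*
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle y-x,z-y\rangle\ge0,\quad\forall z\in C.\tag{2.1}$$
*There is a maximal monotone operator $E$ with $E^{-1}0=\mathrm{MEP}(\Theta,\varphi)$ and $V_r^{(\Theta,\varphi)}=(I+rE)^{-1}$ for all $r>0$.*

**Lemma 2.2** (see [13]).

(i) *If $T=(1-\theta)I+\theta S$ is averaged and $p\in F(T)$, then*
$$\|Tx-p\|^2\le\|x-p\|^2-\frac{1-\theta}{\theta}\|x-Tx\|^2.$$

(ii) *Resolvents of maximal monotone operators are averaged with $\theta=1/2$. Strict contractions and compositions of averaged mappings are averaged.*

(iii) *If $B$ is $\nu$-inverse-strongly monotone, then $I-\rho B$ is nonexpansive for $0<\rho\le2\nu$ and averaged for $0<\rho<2\nu$. If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse-strongly monotone.*

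(iv) *If $T:C\to H$ is nonexpansive, then $F(T)$ is closed and convex, and $x_n\rightharpoonup x$, $x_n-Tx_n\to0$ imply $x\in F(T)$.*

(v) *If $E$ is maximal monotone, $x_n\rightharpoonup x$, $e_n\in Ex_n$, and $e_n\to0$, then $0\in Ex$.*

**Lemma 2.3** (see [14, 15]). *Let $G:H\to H$ be continuous and satisfy $\langle Gx-Gy,x-y\rangle\ge\psi(\|x-y\|)\|x-y\|$, where $\psi$ is strictly increasing, $\psi(0)=0$, and $\psi(t)\to\infty$ as $t\to\infty$. Then exactly one $x\in C$ satisfies $\langle Gx,z-x\rangle\ge0$ for all $z\in C$. In particular, $G$ has exactly one zero in $H$.*

**Lemma 2.4** (see [16, Chapter III]). *Let $M$ be maximal monotone with domain $H$. For each initial point, the inclusion $z'(s)\in-Mz(s)$ a.e. has a unique Lipschitzian solution on $[0,\infty)$. These solutions form a nonexpansive semigroup on $H$.*

We also use Bochner's theorem: every continuous positive definite function on $\mathbb R$ is the Fourier transform of a finite positive measure.

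The next lemma and remark place the hypotheses of [9] within our setting.

**Lemma 2.5.** *Let $B$ be $L$-Lipschitzian and relaxed $(c,d)$-cocoercive, with $\nu:=(d-cL^2)/L^2>0$. Then $B$ is $\nu$-inverse-strongly monotone, and $I-\rho B$ is a strict contraction for $0<\rho<2\nu$.*

*Proof.* We have $\langle Bx-By,x-y\rangle\ge\nu L^2\|x-y\|^2\ge\nu\|Bx-By\|^2$. Expanding the square, as in [9, Lemma 2.10], gives
$$\|(I-\rho B)x-(I-\rho B)y\|^2\le\bigl(1-\rho L^2(2\nu-\rho)\bigr)\|x-y\|^2.\qquad\square$$

*Remark 2.6.* In [9], the inner product in (2.1) is replaced by $\langle K'(y)-K'(x),\eta(z,y)\rangle$. There $\eta(x,y)=-\eta(y,x)$, $\|\eta(x,y)\|\le a\|x-y\|$, $K'$ is $b$-Lipschitzian, and $K$ is $\eta$-strongly convex with a constant at least $ab$, so that
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac{ab}2\|x-y\|^2.$$
This gives no additional generality. Exchanging $x,y$ and adding, we get $\langle K'(y)-K'(x),\eta(y,x)\rangle\ge ab\|x-y\|^2$. Equality therefore holds in the Cauchy–Schwarz inequality and in both Lipschitz bounds. Hence $\eta(y,x)=\frac ab(K'(y)-K'(x))$ and $\|K'(y)-K'(x)\|=b\|y-x\|$. By polarization,
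$$\langle K'(y)-K'(x),\eta(z,y)\rangle=ab\langle y-x,z-y\rangle.$$
So the auxiliary problem of [9] is (2.1) with $r/(ab)$ in place of $r$.

We read the definitions in [9] in their standard form. In particular, convexity and lower semicontinuity of $\Theta$ refer to its second variable. We also take $f$ continuous and $A$ self-adjoint, as the proof in [9] does.

## 3. Main Results

We begin with five lemmas on a nonexpansive semigroup $\mathcal S$ on $C$ with $F(\mathcal S)\ne\emptyset$. For $x\in C$, define the *displacement*
$$\Delta_x(s)=\|T(|s|)x-x\|,\qquad s\in\mathbb R.$$

**Lemma 3.1.** *Let $x\in C$, $p\in F(\mathcal S)$, and $s,t\ge0$. Then:*

(i) *$\Delta_x(s+t)\le\Delta_x(s)+\Delta_x(t)$ and $\Delta_x(s)\le2\|x-p\|$;*

(ii) *$\Delta_x(s+t)\le\|(T(s)x-x)+(T(t)x-x)\|$;*

(iii) *for every $\tau\ge t$,*
$$\Delta_x(s)-2\Delta_x(\tau)\le\|T(t+s)x-T(t)x\|\le\Delta_x(s),$$
$$\|x-p\|-\Delta_x(\tau)\le\|T(t)x-p\|\le\|x-p\|.$$

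*Proof.* Put $a=T(s)x-x$, $b=T(t)x-x$, and $c=T(s+t)x-x$. Nonexpansiveness gives $\|c-a\|\le\|b\|$ and $\|c-b\|\le\|a\|$. Squaring and adding, we obtain $\|c\|^2\le\langle c,a+b\rangle$. This proves (ii) and the first part of (i). The second part of (i) and the upper bounds in (iii) are immediate. Finally,
$$\|T(t+s)x-T(t)x\|\ge\|T(\tau+s)x-T(\tau)x\|\ge\Delta_x(s)-2\Delta_x(\tau),$$
and $\|T(t)x-p\|\ge\|T(\tau)x-p\|\ge\|x-p\|-\Delta_x(\tau)$. □

For a probability measure $m$ on $\mathbb R$ and $q>0$, put
$$\Gamma_q(m)=\sum_{k=0}^\infty\frac{q^k}{(1+q)^{k+1}}\,m^{*k},\qquad\text{so that}\qquad\widehat{\Gamma_q(m)}=\frac1{1+q(1-\widehat m)}.\tag{3.1}$$
This is the law of a random walk with steps distributed by $m$, stopped after an independent geometric number of steps with mean $q$. The next two estimates are in the spirit of the Markov type inequality of Ball [17], although we do not use that inequality.

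**Lemma 3.2.** *Let $x\in C$, $p\in F(\mathcal S)$, and $\|x-p\|\le R$. Let $m$ be a probability measure on $[0,\infty)$, and put $w=\int T(s)x\,dm(s)$. Then, for every $q>0$,*
$$\int\Delta_x^2\,d\Gamma_q(m)\le6Rq\|x-w\|.\tag{3.2}$$

*Proof.* We have
$$\Delta_x(s)^2=\|T(s)x-p\|^2-\|x-p\|^2+2\langle x-T(s)x,x-p\rangle\le2\langle x-T(s)x,x-p\rangle.$$
Thus $\int\Delta_x^2\,dm\le2R\|x-w\|$. By Lemma 3.1(i) and (ii), for $t\ge0$,
$$\int\Delta_x(s+t)^2\,dm(s)\le\Delta_x(t)^2+2\langle T(t)x-x,w-x\rangle+\int\Delta_x^2\,dm\le\Delta_x(t)^2+6R\|x-w\|.$$
By induction, $\int\Delta_x^2\,dm^{*k}\le6Rk\|x-w\|$. Summing with the weights in (3.1) gives (3.2). □

For a symmetric walk, we need no information on $x-w$. Since the semigroup cannot be run backwards, the proof is different.

**Lemma 3.3.** *Let $x,p,R,m$ be as in Lemma 3.2, and suppose that $\int\Delta_x^2\,dm\le\mathcal E$, where $\mathcal E>0$. Let $m^{\rm s}$ be the average of $m$ and its reflection about $0$. Then, for all $q,\eta>0$,*
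$$\int\Delta_x\,d\Gamma_q(m^{\rm s})\le2\eta+\Bigl(1+\frac{4\pi R}\eta\Bigr)\sqrt{q\mathcal E}.\tag{3.3}$$

*Proof.* Write $\|\cdot\|_m$ for the norm of $L^2(m)$. First, we find $\tau>0$ such that
$$\Delta_x(\tau)\le\eta,\qquad\bigl\|\min\{s/\tau,1\}\bigr\|_m\le2\sqrt{\mathcal E}/\eta.\tag{3.4}$$
If $\{t\ge0:\Delta_x(t)\le\eta\}$ is unbounded, a sufficiently large element of this set works, by dominated convergence. Otherwise, let $\tau$ be its maximum, which is positive by continuity. For $s>\tau$ we have $\Delta_x(s)>\eta$. For $0<s\le\tau$, put $k=\lfloor\tau/s\rfloor+1\le2\tau/s$. Then $\eta<\Delta_x(ks)\le k\Delta_x(s)$. In both cases $\min\{s/\tau,1\}\le2\Delta_x(s)/\eta$, and (3.4) follows.

Next, let $\chi(t)=\sqrt{2/\tau}\,\sin(\pi t/\tau)$ on $[0,\tau]$ and $\chi(t)=0$ elsewhere. Put $X(t)=T(\max\{t,0\})x-p$ and $Y=\chi X$. Define the even functions
$$a(s)=\|Y(\cdot+s)-Y\|_{L^2(\mathbb R;H)},\qquad b(s)=R\,\|\chi(\cdot+s)-\chi\|_{L^2(\mathbb R)}.$$
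Since $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/\tau$, we have $b(s)\le\pi R\min\{|s|/\tau,1\}$. Hence $\|b\|_m\le2\pi R\sqrt{\mathcal E}/\eta$. For $s\ge0$,
$$Y(t+s)-Y(t)=\chi(t)\bigl(X(t+s)-X(t)\bigr)+\bigl(\chi(t+s)-\chi(t)\bigr)X(t+s).$$
By Lemma 3.1(iii), the $L^2$ norm of the first term lies between $\Delta_x(s)-2\eta$ and $\Delta_x(s)$. The norm of the second is at most $b(s)$. By evenness,
$$a\le\Delta_x+b,\qquad\Delta_x\le a+b+2\eta\qquad\text{on }\mathbb R.\tag{3.5}$$

The autocorrelation functions of $Y$ and $\chi$ are real, continuous, and positive definite. Therefore, for $c\in\{a,b\}$, there is a finite positive measure $\sigma_c$ with $c(s)^2=\int(1-\cos s\xi)\,d\sigma_c(\xi)$. Since $\widehat{m^{\rm s}}=\operatorname{Re}\widehat m$, formula (3.1) gives
$$\int c^2\,d\Gamma_q(m^{\rm s})=\int\frac{q(1-\operatorname{Re}\widehat m)}{1+q(1-\operatorname{Re}\widehat m)}\,d\sigma_c\le q\int(1-\operatorname{Re}\widehat m)\,d\sigma_c=q\|c\|_m^2.$$
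Together with (3.5), this yields
$$\int\Delta_x\,d\Gamma_q(m^{\rm s})\le2\eta+\sqrt q\,(\|a\|_m+\|b\|_m)\le2\eta+\sqrt q\,(\sqrt{\mathcal E}+2\|b\|_m),$$
which proves (3.3). □

**Lemma 3.4.** *Let $x_n\in C$ and $x_n\rightharpoonup x$. Suppose that for every $\eta>0$ there are probability measures $\lambda_n$ on $[0,\infty)$ such that*
$$\limsup_{n\to\infty}\int\Delta_{x_n}\,d\lambda_n\le\eta,\qquad\operatorname{Re}\widehat\lambda_n(\xi)\to0\quad\forall\xi\ne0.\tag{3.6}$$
*Then $x\in F(\mathcal S)$.*

*Proof.* Clearly $x\in C$. After a translation, we may assume that $P_{F(\mathcal S)}x=0$, and we must prove that $x=0$. Choose $R$ with $\|x_n\|\le R$ for all $n$. Then $\|x\|\le R$ and $\|T(t)x_n\|\le R$.

First, we show that the orbits of the points $x_n$ are asymptotically isometric. Let $L>0$. Since $\cos(s/L)\ge\frac12$ on $[0,L]$,
$$\operatorname{Re}\widehat\lambda_n(1/L)\ge\tfrac12-\tfrac32\lambda_n((L,\infty)).$$
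Hence $\liminf_n\lambda_n((L,\infty))\ge\frac13$, and $\limsup_n\inf_{\tau\ge L}\Delta_{x_n}(\tau)\le3\eta$. As $\eta$ and $L$ are arbitrary, Lemma 3.1(iii) gives
$$\|T(t)x_n\|-\|x_n\|\to0,\qquad\|T(s)x_n-T(t)x_n\|-\Delta_{x_n}(s-t)\to0,\quad\forall s,t\ge0.\tag{3.7}$$

Next, we construct a spectral measure. Fix $h>0$ and put
$$y_n(t)=\frac1h\int_0^hT(t+a)x_n\,da.$$
These curves lie in $C$, are bounded by $R$, and are $2R/h$-Lipschitzian. By a diagonal argument, there is a subsequence $\Lambda$ along which $y_n(t)\rightharpoonup y(t)$ and $\langle y_n(s),y_n(t)\rangle$ converges, for all $s,t\ge0$. The curve $y$ also lies in $C$, is bounded by $R$, and is Lipschitzian. By (3.7), polarization, and dominated convergence,
$$\langle y_n(s),y_n(t)\rangle-\frac1{h^2}\int_0^h\!\!\int_0^h\Bigl(\|x_n\|^2-\tfrac12\Delta_{x_n}(s-t+a-b)^2\Bigr)da\,db\to0.$$
Thus the limit of $\langle y_n(s),y_n(t)\rangle$ along $\Lambda$ has the form $\Phi(s-t)$. The function $\Phi$ is continuous. It is positive definite on $\mathbb R$, because any finite set can be translated into $[0,\infty)$. So $\Phi=\widehat\sigma$ for a positive measure $\sigma$ of mass at most $R^2$.

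For a finite signed measure $\zeta$ on $[0,\infty)$, we have $\int y_n\,d\zeta\rightharpoonup\int y\,d\zeta$ along $\Lambda$. Hence
$$\Bigl\|\int y\,d\zeta\Bigr\|^2\le\iint\Phi(s-t)\,d\zeta(s)\,d\zeta(t)=\int|\widehat\zeta|^2\,d\sigma.$$
As $L\to\infty$, the functions $\widehat\ell_L$ converge boundedly to the indicator function of $\{0\}$. Taking $\zeta=\ell_L-\ell_{L'}$, we see that $\int y\,d\ell_L$ converges strongly to some $z\in C$. Taking $\zeta=\lambda-\ell_L$ and letting $L\to\infty$, we obtain
$$\Bigl\|\int y\,d\lambda-z\Bigr\|^2\le\int_{\xi\ne0}|\widehat\lambda|^2\,d\sigma\tag{3.8}$$
for every probability measure $\lambda$ on $[0,\infty)$.

Next, we show that $z\in F(\mathcal S)$, by the usual argument of nonlinear ergodic theory [18]. Let $v\in C$ and $s,t\ge0$. Expand
$$\|T(t+a+s)x_n-T(s)v\|^2\le\|T(t+a)x_n-v\|^2,$$
average over $a\in[0,h]$, and pass to the limit along $\Lambda$ using (3.7). This gives
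$$2\langle y(t),v\rangle-\|v\|^2\le2\langle y(t+s),T(s)v\rangle-\|T(s)v\|^2.\tag{3.9}$$
Averaging over $t\in[0,L]$ and letting $L\to\infty$ yields $\|T(s)v-z\|\le\|v-z\|$. The choice $v=z$ shows that $z\in F(\mathcal S)$. Since $P_{F(\mathcal S)}x=0$, it follows that $\langle z,x\rangle\le0$.

Next, we show that
$$\langle y(0),x\rangle\le0.\tag{3.10}$$
Taking $t=0$ and $v=x_n$ in (3.9), we get
$$\langle y(0)-y(s),x_n\rangle\le2R\Delta_{x_n}(s),\quad\forall n,\ \forall s\ge0.\tag{3.11}$$
Fix a positive integer $k$ and $\eta>0$. Choose $\lambda_n$ as in (3.6), and put $\lambda_n'=\bigl(\frac12(\delta_0+\lambda_n)\bigr)^{*k}$. Lemma 3.1(i) and $|\widehat\lambda_n|\le1$ give
$$\int\Delta_{x_n}\,d\lambda_n'\le\frac k2\int\Delta_{x_n}\,d\lambda_n,\qquad|\widehat{\lambda_n'}(\xi)|^2\le\Bigl(\frac{1+\operatorname{Re}\widehat\lambda_n(\xi)}2\Bigr)^k\to2^{-k}\quad(\xi\ne0).$$
Integrate (3.11) against $\lambda_n'$, apply (3.8), and let $n\to\infty$. We obtain
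$$\langle y(0)-z,x\rangle\le kR\eta+2^{-k/2}R^2.$$
Neither $y$ nor $z$ depends on $\eta$ or $k$. Letting $\eta\to0$ and then $k\to\infty$ proves (3.10).

Finally, expanding $\|T(a)x_n-T(a)x\|^2\le\|x_n-x\|^2$ gives
$$2\langle x_n-T(a)x_n,x\rangle\le\|x_n\|^2-\|T(a)x_n\|^2+4R\Delta_x(a).$$
Average over $a\in[0,h]$ and pass to the limit along $\Lambda$. By (3.7) and (3.10),
$$\|x\|^2\le\langle y(0),x\rangle+2R\max_{0\le a\le h}\Delta_x(a)\le2R\max_{0\le a\le h}\Delta_x(a).$$
Since $h>0$ was arbitrary, $x=0$. □

**Lemma 3.5.** *Let $m_n$ be probability measures on $[0,\infty)$, let $\epsilon_n>0$, and let $x_n\in C$ with $x_n\rightharpoonup x$. Then $x\in F(\mathcal S)$ in each of the following cases:*

(i) *(C1) holds and $\|x_n-\int T(s)x_n\,dm_n(s)\|=O(\epsilon_n)$;*

(ii) *(C2) holds and $\int\Delta_{x_n}^2\,dm_n=O(\epsilon_n)$.*

*Proof.* Let $K>0$ be the constant in the $O(\epsilon_n)$ bound. Choose $p\in F(\mathcal S)$ and $R\ge\sup_n\|x_n-p\|$. For $\theta>0$, put $q_n=\theta/\epsilon_n$.

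In case (i), take $\lambda_n=\Gamma_{q_n}(m_n)$. By (3.1) and (C1), $\widehat\lambda_n(\xi)\to0$ for $\xi\ne0$. By Lemma 3.2, $\int\Delta_{x_n}\,d\lambda_n\le\sqrt{6RK\theta}$, which is arbitrarily small for small $\theta$.

In case (ii), let $\lambda_n$ be the image of $\Gamma_{q_n}(m_n^{\rm s})$ under $s\mapsto|s|$. Then
$$\operatorname{Re}\widehat\lambda_n(\xi)=\frac1{1+q_n(1-\operatorname{Re}\widehat m_n(\xi))}\to0\qquad(\xi\ne0).$$
By Lemma 3.3, $\int\Delta_{x_n}\,d\lambda_n\le2\eta+(1+4\pi R/\eta)\sqrt{K\theta}$. This is arbitrarily small if we choose first $\eta$ and then $\theta$ small.

In both cases, Lemma 3.4 applies. □

We now turn to the iterative method. Fix $N\ge1$. By *data* we mean a real Hilbert space $H$ together with the following objects.

- (D1) For $k=1,\dots,N$, the set $C_k\subset H$ is nonempty, closed, and convex, $\Theta_k:C_k\times C_k\to\mathbb R$ satisfies (H1)–(H4), and $\varphi_k:C_k\to\mathbb R$ is convex and lower semicontinuous.
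- (D2) For $j=1,2$, the operator $M_j$ is maximal monotone, $B_j:H\to H$ is $\nu_j$-inverse-strongly monotone, and $0<\rho_j\le2\nu_j$. The mapping $Q$ is given by (1.4).
- (D3) $\mathcal S$ is a nonexpansive semigroup on a closed convex set $C\supset Q(H)$, and
$$\Omega:=F(\mathcal S)\cap\bigcap_{k=1}^N\mathrm{MEP}(\Theta_k,\varphi_k)\cap F(Q)\ne\emptyset.$$
- (D4) $u\in H$, $\mu\ge0$, $A$ is strongly positive with coefficient $\overline\gamma$, and $f:H\to H$ is continuous. Either $f$ is pseudocontractive and $0<\gamma<1+\mu\overline\gamma$, or $f$ is $\phi$-strongly pseudocontractive with $\lim_{t\to\infty}\phi(t)=\infty$ and $0<\gamma\le1+\mu\overline\gamma$.

By Lemma 2.2, $\Omega$ is closed and convex and $Q$ is nonexpansive. Moreover, $Q$ is averaged if $\rho_j<2\nu_j$ for both $j$.

Put $D=I+\mu A$, $\kappa=1+\mu\overline\gamma$, and $g=u+\gamma f$. Let $\psi(t)=(\kappa-\gamma)t$ in the first case of (D4), and $\psi=\gamma\phi$ in the second. Then
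$$\langle g(x)-g(y),x-y\rangle\le\kappa\|x-y\|^2-\psi(\|x-y\|)\|x-y\|.\tag{3.12}$$
Lemma 2.3, applied to $D-g$, shows that exactly one $x^*\in\Omega$ satisfies
$$\langle u+\gamma f(x^*)-(I+\mu A)x^*,z-x^*\rangle\le0,\quad\forall z\in\Omega.\tag{3.13}$$
If $\gamma f=\Psi'$, then $D-g$ is the gradient of the objective in (1.5), so $x^*$ is its unique minimizer over $\Omega$.

By *parameters* we mean numbers $\alpha_n>0$ and $\beta_n\ge0$ with $\alpha_n+\beta_n\le1$, numbers $r_{k,n}>0$, and probability measures $m_n$ on $[0,\infty)$. The scheme is
$$\begin{aligned}
u_n^{(0)}&=x_n,\qquad u_n^{(k)}=V_{r_{k,n}}^{(\Theta_k,\varphi_k)}u_n^{(k-1)}\quad(k=1,\dots,N),\qquad v_n=Qu_n^{(N)},\\
x_n&=\alpha_n\bigl(u+\gamma f(x_n)\bigr)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_n(I+\mu A)\bigr)\int T(s)v_n\,dm_n(s).
\end{aligned}\tag{3.14}$$
With $\epsilon_n=\alpha_n/(1-\beta_n)\in(0,1]$, it is equivalent to
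$$x_n=\epsilon_ng(x_n)+(I-\epsilon_nD)W_nx_n,\tag{3.15}$$
where
$$W_nx=\int T(s)\,Q\,V_{r_{N,n}}^{(\Theta_N,\varphi_N)}\cdots V_{r_{1,n}}^{(\Theta_1,\varphi_1)}x\,dm_n(s).$$
Each $W_n$ is nonexpansive and fixes every point of $\Omega$. We say that the scheme *converges* for given data if (3.14) has a unique solution $x_n$ for all large $n$ and $x_n\to x^*$.

The next lemma does not assume that $f$ is bounded on bounded sets.

**Lemma 3.6.** *Assume (D4). Let $\Omega$ be any nonempty closed convex set, and let $x^*$ solve (3.13). Suppose that $0<\epsilon_n\to0$ and*
$$x_n=\epsilon_ng(x_n)+(I-\epsilon_nD)w_n,\qquad\|w_n-p\|\le\|x_n-p\|\quad\forall p\in\Omega.$$
*Then $\{x_n\}$ is bounded and $\|x_n-w_n\|=O(\epsilon_n)$. If every weak subsequential limit of $\{x_n\}$ lies in $\Omega$, then $x_n\to x^*$.*

*Proof.* For large $n$ we have $\epsilon_n\|D\|\le1$. Since $D$ is self-adjoint and $D\ge\kappa I$, this gives $\|I-\epsilon_nD\|\le1-\kappa\epsilon_n$. For $p\in\Omega$,
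$$x_n-p=\epsilon_n(g(x_n)-Dp)+(I-\epsilon_nD)(w_n-p).$$
Taking the inner product with $x_n-p$, we get
$$\kappa\|x_n-p\|^2\le\langle g(x_n)-Dp,x_n-p\rangle.\tag{3.16}$$
By (3.12), it follows that
$$\psi(\|x_n-p\|)\|x_n-p\|\le\langle g(p)-Dp,x_n-p\rangle.\tag{3.17}$$
Hence $\{x_n\}$ and $\{w_n\}$ are bounded.

Next, we use the standard quasi-boundedness argument for the monotone mapping $G=\kappa I-g$. By (3.16), the numbers $\langle Gx_n,x_n-p\rangle\le\langle\kappa p-Dp,x_n-p\rangle$ are bounded above. By continuity, $G$ is bounded on a closed ball of some radius $b>0$ about $p$. For $\|e\|\le b$, monotonicity gives
$$\langle Gx_n,e\rangle\le\langle Gx_n,x_n-p\rangle-\langle G(p+e),x_n-p-e\rangle.$$
The right side is bounded above uniformly in $n$ and $e$. Thus $\{Gx_n\}$ and $\{g(x_n)\}$ are bounded, and $x_n-w_n=\epsilon_n(g(x_n)-Dw_n)=O(\epsilon_n)$.

Finally, if all weak subsequential limits lie in $\Omega$, then (3.13) gives $\limsup_n\langle g(x^*)-Dx^*,x_n-x^*\rangle\le0$. Taking $p=x^*$ in (3.17), we conclude that $x_n\to x^*$. □

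**Theorem 3.7.** *Fix parameters $\alpha_n,\beta_n,r_{k,n},m_n$, and put $\epsilon_n=\alpha_n/(1-\beta_n)$. Consider the scheme (3.14) with data satisfying (D1)–(D4).*

(i) *The scheme converges for all data with $C_k=H$, $\Theta_k=0$, $\varphi_k=0$, and $B_j=M_j=0$ if and only if (C1) holds.*

(ii) *The scheme converges for all data with $Q$ averaged if and only if (C2) and (C5) hold.*

(iii) *The scheme converges for all data if and only if (C3), (C4), and (C5) hold.*

*In each case, if a condition fails, then convergence fails for some data of the corresponding class with $H=\mathbb R^2$, $f=0$, and $\Omega=\{0\}$.*

*Proof.* **Sufficiency.** Each of (C1), (C2), (C3) implies $\epsilon_n\to0$.

First, we show that $x_n$ is well defined when $\epsilon_n\|D\|\le1$. The mapping $G_n=I-\epsilon_ng-(I-\epsilon_nD)W_n$ is continuous. By (3.12) and $\|I-\epsilon_nD\|\le1-\kappa\epsilon_n$,
$$\langle G_nx-G_ny,x-y\rangle\ge\epsilon_n\psi(\|x-y\|)\|x-y\|.$$
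Lemma 2.3 gives a unique solution of (3.15).

Put $w_n=W_nx_n\in C$. By Lemma 3.6, $\{x_n\}$ is bounded and $\|x_n-w_n\|=O(\epsilon_n)$. It remains to prove that every weak subsequential limit $x$ lies in $\Omega$. Since (C1)–(C5) pass to subsequences, we may assume that $x_n\rightharpoonup x$. Then also $w_n\rightharpoonup x$.

In case (i), $C=H$ and $\Omega=F(\mathcal S)$, so Lemma 3.5(i) finishes the proof. We now consider cases (ii) and (iii).

Fix $p\in\Omega$. In the chain
$$\|x_n-p\|^2\ge\|u_n^{(1)}-p\|^2\ge\dots\ge\|u_n^{(N)}-p\|^2\ge\|v_n-p\|^2\ge\int\|T(s)v_n-p\|^2dm_n(s)\ge\|w_n-p\|^2,\tag{3.18}$$
the first and last terms differ by $O(\epsilon_n)$. Hence so do any two consecutive terms. Put $e_n(s)=\|T(s)v_n-w_n\|$. The last difference in (3.18) equals $\int e_n^2\,dm_n$. Using also Lemma 2.2(i) and (ii), we obtain
$$\|u_n^{(k)}-u_n^{(k-1)}\|^2=O(\epsilon_n),\qquad\int e_n^2\,dm_n=O(\epsilon_n).\tag{3.19}$$

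Next, we show that $x\in\mathrm{MEP}(\Theta_k,\varphi_k)$. Let $E_k$ be the operator from Proposition 2.1. By (3.19) and (C5),
$$u_n^{(k)}\rightharpoonup x,\qquad E_ku_n^{(k)}\ni\frac{u_n^{(k-1)}-u_n^{(k)}}{r_{k,n}}\to0.$$
Lemma 2.2(v) gives $0\in E_kx$.

Next, we show that $x\in F(Q)\cap F(\mathcal S)$ in case (ii). Since $Q$ is averaged, (3.18) gives $\|v_n-u_n^{(N)}\|^2=O(\epsilon_n)$. Hence $x\in F(Q)$ by Lemma 2.2(iv). Moreover, $\|v_n-w_n\|^2=O(\epsilon_n)$. From $\Delta_{w_n}(s)\le\|w_n-v_n\|+e_n(s)$ and (3.19), we get $\int\Delta_{w_n}^2\,dm_n=O(\epsilon_n)$. Lemma 3.5(ii) yields $x\in F(\mathcal S)$.

Next, we show that $x\in F(\mathcal S)$ in case (iii). For $s\ge t\ge0$,
$$\Delta_{w_n}(s-t)\le\|T(s-t)w_n-T(s-t)T(t)v_n\|+\|T(s)v_n-w_n\|\le e_n(t)+e_n(s).$$
Let $m_n'$ be the image of $m_n\otimes m_n$ under $(s,t)\mapsto|s-t|$. Then
$$\int\Delta_{w_n}^2\,dm_n'=O(\epsilon_n),\qquad1-\operatorname{Re}\widehat{m_n'}=1-|\widehat m_n|^2\ge1-|\widehat m_n|.$$
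By (C3), the measures $m_n'$ satisfy (C2). Lemma 3.5(ii) again yields $x\in F(\mathcal S)$.

Finally, we show that $x\in F(Q)$ in case (iii), by Opial's argument. Fix $h>0$, and let $s_n$ minimize $e_n$ on $[0,h]$. By (3.19) and (C4), $e_n(s_n)\to0$. Since
$$\|w_n-Qx\|\le e_n(s_n)+\|u_n^{(N)}-x\|+\max_{0\le s\le h}\Delta_{Qx}(s),$$
letting $n\to\infty$ and then $h\to0$ gives $\limsup_n\|x_n-Qx\|\le\limsup_n\|x_n-x\|$. Weak convergence also gives
$$\limsup_n\|x_n-Qx\|^2=\limsup_n\|x_n-x\|^2+\|x-Qx\|^2.$$
Thus $Qx=x$. This proves sufficiency.

**Necessity.** We identify $\mathbb R^2$ with $\mathbb C$. Take $f=0$, $\gamma=\frac12$, $A=I$, $\overline\gamma=1$, and $C=C_k=\mathbb C$. Then (3.15) becomes
$$x_n=\epsilon_nu+(1-\kappa\epsilon_n)W_nx_n.$$
We use $\mu=0$, so that $\kappa\epsilon_n\le1$. If $\epsilon_n\to0$, any fixed $\mu\ge0$ works equally well.

First, we show that it suffices to find data with $\Omega=\{0\}$ and points $z_n$ such that, along a subsequence,
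$$|z_n|\to1,\qquad|z_n-W_nz_n|=O(\epsilon_n).\tag{3.20}$$
Indeed, $z_n=\epsilon_na_n+(1-\kappa\epsilon_n)W_nz_n$, where $a_n=(z_n-W_nz_n)/\epsilon_n+\kappa W_nz_n$ is bounded along that subsequence. Pass to a further subsequence on which $a_n$ converges, and take its limit as $u$. Then
$$|x_n-z_n|\le\epsilon_n|u-a_n|+(1-\kappa\epsilon_n)|x_n-z_n|.$$
Hence $|x_n-z_n|\le|u-a_n|/\kappa\to0$. Thus $|x_n|\to1$ along a subsequence, whereas $x^*=0$.

In the examples below, unspecified $\Theta_k,\varphi_k,B_j,M_j$ are zero, and $\rho_1=\rho_2=1$. In each of them $\Omega=\{0\}$. We work along a subsequence on which the quotient in the failing condition is bounded.

(a) *Suppose that (C1) fails at $\xi\neq0$.* Take $T(s)z=e^{is\xi}z$ and $z_n=1$. Then $z_n-W_nz_n=1-\widehat m_n(\xi)$, so (3.20) holds. These data belong to all three classes. In the remaining examples we may therefore assume (C1), and hence $\epsilon_n\to0$.

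(b) *Suppose that (C5) fails for the index $k$.* Following [10, Example 5.2], take $T(s)=I$ and $\Theta_k(z,w)=\langle iz,w-z\rangle$, and let $M_1$ be the normal cone operator of the real axis. Then $Qz=\operatorname{Re}z$ is averaged, and $V_r^{(\Theta_k,0)}z=z/(1+ir)$. For $z_n=1$,
$$z_n-W_nz_n=\frac{r_{k,n}^2}{1+r_{k,n}^2}=O(\epsilon_n).$$

(c) *Suppose that (C2) fails at $\xi\neq0$.* Take $T(s)z=e^{is\xi}z$, $Qz=\operatorname{Re}z$, and $z_n=\widehat m_n(\xi)$. Then $|z_n|\to1$ and
$$z_n-W_nz_n=z_n(1-\operatorname{Re}z_n)=O(\epsilon_n).$$

(d) *Suppose that (C3) fails at $\xi\neq0$.* Take the same semigroup and $B_1z=z-|z|$. By Lemma 2.2(iii), (D2) holds, and $Qz=|z|$. For $z_n=\widehat m_n(\xi)$, we have $|z_n|\to1$ and
$$z_n-W_nz_n=z_n(1-|z_n|)=O(\epsilon_n).$$

(e) *Suppose that (C4) fails at $h>0$.* Take $B_1z=B_2z=e^{-i\pi/3}z$. These mappings are $\frac12$-inverse-strongly monotone, and $Qz=e^{2\pi i/3}z$. Put
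$$\omega=\frac{2\pi}{3h},\qquad U(z)=\max\{-\operatorname{Im}z,0\},\qquad Mz=\omega\bigl(iz+\partial U(z)\bigr).$$
The operator $M$ is the sum of a skew linear mapping and the subdifferential of a finite convex function. It is therefore maximal monotone with domain $\mathbb C$. Let $\mathcal S$ be its semigroup, given by Lemma 2.4.

On the open upper half-plane, $Mz=\{i\omega z\}$. On the real axis, $\partial U(z)=\{-i\theta:0\le\theta\le1\}$, so $0\in M0$ and $0\in M1$. By uniqueness of solutions, $0\in F(\mathcal S)$ and
$$T(s)e^{2\pi i/3}=\exp\bigl(i\max\{2\pi/3-\omega s,0\}\bigr).$$
In particular, $T(s)Q1=1$ for $s\ge h$. For $z_n=1$, we obtain
$$|z_n-W_nz_n|\le2m_n([0,h])=O(\epsilon_n).$$

Example (a) proves necessity in (i). Together with (b) and (c) it proves necessity in (ii), and together with (b), (d), and (e) it proves necessity in (iii). □

Taking $M_1$ and $M_2$ to be the normal cone operator of $C$ gives the sufficiency statements for systems of variational inequalities, the setting of [9, Theorem 3.3]. For Browder's iteration on a convex set, the same lemmas give the following result.

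**Theorem 3.8.** *Let $\epsilon_n\in(0,1]$, and let $m_n$ be probability measures on $[0,\infty)$. The following are equivalent.*

(i) *For every closed convex subset $C$ of a real Hilbert space, every nonexpansive semigroup $\mathcal S$ on $C$ with $F(\mathcal S)\ne\emptyset$, and every $u\in C$, the sequence (1.6) converges strongly to $P_{F(\mathcal S)}u$.*

(ii) *Condition (C1) holds.*

*Proof.* The point $x_n\in C$ exists and is unique by the contraction principle. Under (C1), apply Lemma 3.6 with $\mu=0$, $f=0$, and $\Omega=F(\mathcal S)$, together with Lemma 3.5(i). The converse is example (a). □

We next specialize the conditions to Cesàro means.

**Corollary 3.9.** *Let $m_n=\ell_{t_n}$ with $t_n>0$. Then:*

(i) *(C1) is equivalent to $\epsilon_n=o(\min\{1,t_n\})$;*

(ii) *(C2) is equivalent to $\epsilon_n=o(\min\{1,t_n^2\})$;*

(iii) *(C3) and (C4) together are equivalent to $\epsilon_n=o(\min\{t_n^{-1},t_n^2\})$.*

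*Proof.* We have $\widehat\ell_t(\xi)=e^{it\xi/2}\sin(t\xi/2)/(t\xi/2)$. Fix $\xi\ne0$. Up to positive constants independent of $t>0$, the quantity $|1-\widehat\ell_t(\xi)|$ is comparable to $\min\{1,t\}$. Both $1-\operatorname{Re}\widehat\ell_t(\xi)$ and $1-|\widehat\ell_t(\xi)|$ are comparable to $\min\{1,t^2\}$. Finally, $\ell_t([0,h])=\min\{1,h/t\}$. □

**Corollary 3.10.** *Let $m_n=\ell_{t_n}$, and assume (1.7). Consider data satisfying (D1)–(D4) in which $B_j$ is $L_j$-Lipschitzian and relaxed $(c_j,d_j)$-cocoercive, with*
$$0<\rho_j\le\overline\rho_j:=\frac{2(d_j-c_jL_j^2)}{L_j^2},\qquad j=1,2.$$

(i) *If $\rho_j<\overline\rho_j$ for at least one $j$, the scheme converges.*

(ii) *The scheme converges for all such data with $\rho_1=\overline\rho_1$ and $\rho_2=\overline\rho_2$ if and only if $\alpha_nt_n\to0$.*

*Proof.* Under (1.7), $\epsilon_n$ is comparable to $\alpha_n$. Conditions (C2), (C3), and (C5) hold, and (C4) is equivalent to $\alpha_nt_n\to0$.

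In (i), Lemma 2.5 shows that $Q$ is a strict contraction, so Theorem 3.7(ii) applies. Sufficiency in (ii) follows from Theorem 3.7(iii).

For necessity, use example (e) with $h=1$. The mapping $z\mapsto e^{-i\pi/3}z$ is $1$-Lipschitzian and relaxed $(\frac14,\frac34)$-cocoercive, so $\overline\rho_j=1=\rho_j$. □

In this last example we may take $\mu=1$, $\phi(t)=t$, $K=\frac12|\cdot|^2$, and $\eta(x,y)=x-y$. All hypotheses of [9, Theorem 3.2] then hold, but its conclusion fails, for instance with $\alpha_n=1/(4n)$, $\beta_n=\frac12$, and $t_n=n$. The proof in [9] does not cover this case because the coefficients on the left of its inequalities (3.49) vanish when $\rho_j=\overline\rho_j$.

*Remark 3.11.* For $m_n=\delta_{t_n}$, Theorem 3.8 recovers the Hilbert space case of the characterization of Akiyama and Suzuki [5]. Indeed, (C1) then holds if and only if
$$\{t_n\}\text{ is bounded and }|t_n-\tau|/\epsilon_n\to\infty\text{ for every }\tau\ge0.\tag{3.21}$$

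Assume (C1). Given $\tau$, choose $\xi\ne0$ with $e^{i\tau\xi}=1$ and use $|1-e^{it_n\xi}|\le|\xi||t_n-\tau|$. If $\{t_n\}$ were unbounded, the sets $\bigcup_{n\ge l}\{\xi:|1-e^{it_n\xi}|<\epsilon_n\}$ would be open and dense for all $l$, and Baire's theorem would contradict (C1).

Conversely, (3.21) implies $\epsilon_n\to0$. If (C1) failed at $\xi$, there would be a subsequence with $|1-e^{it_n\xi}|=O(\epsilon_n)$ and $t_n\to\tau$. Then $e^{i\tau\xi}=1$ and $|t_n-\tau|=O(\epsilon_n)$, contrary to (3.21).

Since $1-\cos\theta=\frac12|1-e^{i\theta}|^2$, condition (C2) for point masses is (3.21) with $\sqrt{\epsilon_n}$ in place of $\epsilon_n$. Condition (C3) never holds for point masses.

*Remark 3.12.* Let $\epsilon_n\to0$ at any rate, and assume (C5).

(i) If $\widehat m_n(\xi)\to0$ for every $\xi\ne0$, the scheme converges for all data with $Q$ averaged. This covers asymptotically invariant probability measures. It also covers sparse averages such as $\frac1n\sum_{l=1}^n\delta_{l^{3/2}}$, because $\{al^{3/2}\}_l$ is uniformly distributed modulo one for every $a\ne0$ [19].

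(ii) The measures $\frac12(\delta_0+\ell_{t_n})$ with $t_n\to\infty$ satisfy (C3) and (C4). Adding an atom at zero therefore removes the restriction $\alpha_nt_n\to0$ of Corollary 3.10(ii).

(iii) The fixed measure $\frac13(\delta_0+\delta_1+\delta_{\sqrt2})$ also satisfies (C3) and (C4). This choice is suggested by Suzuki's identity $F(\mathcal S)=F(T(1))\cap F(T(\sqrt2))$ [20].
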